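\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,framed,cite}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lem}[thrm]{Lemma}
\newtheorem{defn}[thrm]{Definition}
\newtheorem{rem}[thrm]{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}

\title{Linear Average-Consensus with Short Finite-Precision Signals Takes $\tilde\Theta(\sqrt n)$ Flooding Times in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study average-consensus among $n$ nodes that communicate through an unknown sequence of directed signals. Time is counted in flooding times, that is, in intervals during which every node has a communication path to every other node. In a linear algorithm each signal carries $m$ linear combinations, with real scalar weights, of the vectors held by its sender. They are received with relative precision $2^{-b}$. Memory, randomization and data-independent control information are unlimited. We prove that every such algorithm needs $\sqrt n/(m(b+\log n))^{O(1)}$ flooding times in the worst case, even to bring the relative mean-square error below $0.9$. A deterministic linear algorithm reaches error $4n^24^{-b}$ in $O(\sqrt{n/m})$ flooding times when $m\le n$ and $b\ge\log_2 2n$. The exponent $1/2$ is therefore exact for polylogarithmic $m$ and polylogarithmic $b\ge\log_2 4n$. We also prove, for deterministic algorithms on $b$-bit data, the conjecture of Topley and Krishnamurthy that exact averaging of $d$-dimensional vectors in one flooding time requires signals of order $nd$ scalars.
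\end{abstract}

\begin{center}\Large Glossary\end{center}
\begin{framed}
\begin{itemize}
\item BM, DA, OH, DDA, the four algorithms of \cite{TK}. BM is flooding.
\item Epoch, one flooding time, see Definition \ref{def:epoch}.
\item $(m,b)$-linear algorithm, an algorithm satisfying (L1)--(L3) in Sec.~\ref{sec:prob}.
\item $\mathcal E_i$, the relative mean-square error of node $i$, defined in (\ref{eq:err}).
\item TM, the Territory-Merging algorithm, defined in Sec.~\ref{sec:alg}.
\end{itemize}
\end{framed}

\section{Introduction}

In the average-consensus problem each of $n$ nodes holds a vector in $\mathbb R^d$, and all nodes must learn the average. Topley and Krishnamurthy \cite{TK} posed this problem under very weak assumptions. Signals are directed and arbitrarily delayed, and no node knows when or by whom it is heard. They showed that flooding finishes at the earliest possible instant, at a cost of order $nd$ scalars per signal. They then proposed three algorithms that send one data vector together with at most $O(n)$ scalars of control information. How fast such algorithms converge, and how well convergence time can be traded against signal size, were left open.

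The algorithms of \cite{TK} are linear in the data, as are most averaging methods, although their weights are chosen adaptively. This paper finds the worst-case convergence time of the whole linear class when signals are short and have finite precision. We count time in epochs, each of which is long enough for one flood.

(i) The main result, Theorem \ref{th:lower}, concerns linear algorithms that send $m$ vectors per signal at $b$ bits of relative precision. One random communication sequence keeps all of them from making appreciable progress for $\sqrt n/(m(b+\log n))^{O(1)}$ epochs. The bound allows
\begin{itemize}
\item unlimited memory and computation at every node,
\item unlimited control information in every signal, provided it does not depend on the data,
\item arbitrary signed, time-varying and randomized weights.
\end{itemize}

(ii) Theorem \ref{th:upper} gives a deterministic linear algorithm that needs $O(\sqrt{n/m})$ epochs at logarithmic precision, using unrestricted storage. Thus the exponent of $n$ in (i) cannot be improved.

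(iii) Theorem \ref{th:flood} proves the conjecture of \cite{TK} on the cost of finishing in one epoch, in the form appropriate to $b$-bit data and deterministic algorithms. Linearity is not assumed there.

The lower bound in (i) is not caused by a bottleneck in the network. If our sequence were known in advance, the nodes could add their vectors along a tree and finish in one epoch with $m=1$. The difficulty is that a relay does not know which of its inputs are also being heard elsewhere. We use this to bury a chosen signal under the errors that the algorithm itself has propagated.

\subsection{Relation to Past Work}

Olshevsky and Tsitsiklis \cite{OT} proved an $\Omega(n^2)$ bound for averaging algorithms whose state is one real number and whose update is smooth. Their network is a line, on which flooding already takes order $n$ rounds. Quantization effects for particular linear iterations are studied in \cite{NOOT}. The recent PULM algorithm \cite{LSY} is linear, sends $O(n+d)$ scalars and needs no knowledge of out-degrees. It belongs to our class with $m=1$, as do the Gossip, DA, OH and DDA algorithms compared in \cite{TK}.

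Kuhn and Oshman \cite{KO} showed that approximate counting to accuracy $\epsilon$ with $B$-bit messages takes $\Omega(\min\{n,\epsilon^{-2}\}/B)$ rounds in directed networks of diameter two. Their bound does not assume linearity, but it disappears when $\epsilon$ is constant or when signals may carry $n$ control bits. The bounds of \cite{ASD,XR} for noisy links hold even when the network is known, so they cannot capture the effect studied here. Lower bounds for token forwarding in dynamic networks \cite{KLO} do not allow data to be combined, and Haeupler and Karger \cite{HK} overcame them by linear coding over finite fields. Noise accumulation in real linear relaying has been studied for known networks, see for example \cite{MGM}. We know of no earlier lower bound on the number of epochs that is polynomial in $n$ and allows unlimited memory and control information.

Our proofs use three ideas from elsewhere. Lemma \ref{lem:pin} is a linear-algebraic version of the principle that conditioning on a few samples removes pairwise correlations \cite{Mon,RT}. Lemma \ref{lem:test} uses a basis of maximum volume, also called a barycentric spanner \cite{AK}. The counting argument behind Theorem \ref{th:upper} resembles the token-gathering argument of \cite{HK}.

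\subsection{Outline}
Sec.~\ref{sec:prob} defines the model, Sec.~\ref{sec:alg} the TM algorithm, and Sec.~\ref{sec:main} states the results. Sec.~\ref{sec:conc} discusses their limits. All proofs are in Appendix \ref{sec:app}.

\section{The Average-Consensus Problem and Algorithm Assumptions}\label{sec:prob}

\subsection{Problem Formulation}
We use the communication model of \cite{TK}. Each node $i\in\mathcal V=\{1,\dots,n\}$ knows $i$, $n$ and a vector $s_i(0)\in\mathbb R^d$. It maintains an estimate $\hat s_i$ of $\bar s(0)=\frac1n\sum_j s_j(0)$. A signal leaves one node and reaches one other node after a non-negative delay. A communication sequence is a set of signals. The nodes do not know or control the sequence, and a node does not learn of its own transmissions. A communication path is a chain of signals in which each signal leaves the receiver of the preceding signal after that signal has arrived.

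\begin{defn}\label{def:epoch}(Epoch) An epoch is a time interval that contains a communication path from every node to every other node. This is the S$\mathcal V$SC condition of \cite{TK}.
\end{defn}

\subsection{Linear Algorithms at Finite Precision}
Let $m,b\ge1$ be integers and put $\sigma=2^{-b}$. An algorithm is \emph{$(m,b)$-linear} if it satisfies the following assumptions.
\begin{itemize}
\item (L1): (signals) A signal consists of a \emph{header} and a \emph{payload} of $m$ vectors in $\mathbb R^d$. The header is an arbitrary function of the sender's \emph{history} and is received exactly. The history of a node consists of its identifier, $n$, the current time, the headers it has received with their arrival times, and a random string shared by all nodes. The string is independent of the data and of the communication sequence.
\item (L2): (linearity) Each payload vector sent by node $i$, and its estimate $\hat s_i$, is a linear combination of $s_i(0)$ and all payload vectors received by $i$ so far. The weights are real scalars and are arbitrary functions of the history.
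\end{itemize}
The $d$ coordinates are treated separately and alike, so we describe a single coordinate.
\begin{itemize}
\item (L3): (precision) A payload number $x$ arrives as $x+\sigma\|x\|w$. Here $w$ is an \emph{error variable}, and each number in each signal has its own. By induction, $x$ is a linear form in the initial values and earlier error variables, and $\|x\|$ denotes the Euclidean norm of its coefficient vector.
\end{itemize}
If all these variables are uncorrelated with mean zero and variance one, then $\|x\|$ is the root-mean-square value of $x$. So (L3) describes an analog link with signal-to-noise ratio $4^b$. It is also the usual additive model of rounding to about $b$ bits. We regard the linear forms as vectors in a Euclidean space in which the variables are orthonormal. The \emph{relative mean-square error} of node $i$ is
\begin{equation}\label{eq:err}
\mathcal E_i=\frac{\|\hat s_i-\bar s(0)\|^2}{\|\bar s(0)\|^2}=n\,\|\hat s_i-\bar s(0)\|^2 .
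\end{equation}
The estimate $\hat s_i=0$ has $\mathcal E_i=1$.

The ``normal consensus estimates'' of \cite{TK} do not depend on the data, so they may be sent in the header at unlimited precision. Hence DA, OH and DDA satisfy (L1)--(L2) with $m=1$, and BM does so with $m=n-1$.

\section{A Distributed Average-Consensus Algorithm}\label{sec:alg}

Node $1$ issues numbered instructions, which spread in the headers. Each node follows the latest instruction it has seen. Node $1$ maintains a partition of $\mathcal V$ into \emph{groups}. Each group $\Gamma$ has a non-empty \emph{territory} of nodes that store a copy of $s_\Gamma=\sum_{i\in\Gamma}s_i(0)$. Between steps the territories are disjoint. A node keeps the first copy it obtains of any sum.

\begin{framed}
\begin{center}Algorithm: Territory-Merging (TM)\end{center}
\emph{Initialization:} Each $\{i\}$ is a group with territory $\{i\}$.

\emph{Growth Step} (repeated while there are more than $\sqrt{nm}$ groups):
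\begin{enumerate}
\item The instruction lists the territories. Nodes in the territory of $\Gamma$ use $s_\Gamma$ as their payload.
\item A node outside that territory which receives $s_\Gamma$ reports itself. Each header carries one report of the current step for every group for which the sender knows one.
\item When node $1$ has a report for every group, it adds each reported node to the corresponding territory.
\item While two territories share a node, node $1$ replaces the two groups by their union and makes that node its territory. The next instruction tells the node which copies to add.
\end{enumerate}

\emph{Collection:} The remaining group sums are flooded, $m$ per instruction, until node $1$ has them all.

\emph{Broadcast:} Node $1$ floods their total, and each node divides it by $n$.
\end{framed}

Headers have $O(n\log n)$ bits. We place no bound on the storage used by TM.

\section{Main Results: Convergence Time of Linear Algorithms}\label{sec:main}

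\subsection{Necessary and Sufficient Numbers of Epochs}

\begin{thrm}\label{th:lower}(Lower Bound for Linear Algorithms) There is an absolute constant $C$ with the following property. Let $n\ge2$ and $m,b,T\ge1$ be integers with
\begin{equation}\label{eq:T}
T\le\frac{\sqrt n}{\big(m(b+\log_2 n)\big)^{C}} .
\end{equation}
There is a random communication sequence of $T$ consecutive epochs, whose distribution depends only on $(n,m,b,T)$, at the end of which every $(m,b)$-linear algorithm satisfies
$$\Ex\Big[\min_{i\in\mathcal V}\mathcal E_i\Big]\ge0.9 .$$
Each epoch consists of $O((b+\log n)\log^2n)$ synchronous rounds, and every signal arrives in the round in which it is sent.
\end{thrm}
\begin{IEEEproof}See Appendix \ref{app:circuit} and \ref{app:seq}.\end{IEEEproof}

The expectation is over the sequence and the random string. In particular, every algorithm fails on some fixed sequence. For polylogarithmic $b$, flooding finishes on this sequence in polylogarithmically many rounds.

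\begin{thrm}\label{th:upper}(TM Convergence) Let $m\le n$ and $b\ge\log_2 2n$. On every communication sequence, the TM algorithm gives each node its final estimate within $41\sqrt{n/m}$ epochs, and this estimate has $\mathcal E_i\le4n^24^{-b}$.
\end{thrm}
\begin{IEEEproof}See Appendix \ref{app:tm}.\end{IEEEproof}

Suppose that $m$ and $b\ge\log_2 4n$ are polylogarithmic in $n$. By the two theorems, the least worst-case number of epochs in which an $(m,b)$-linear algorithm can reach relative mean-square error $1/4$ is $\sqrt n$, up to polylogarithmic factors. More generally, a linear algorithm that does so in $n^{1/2-\epsilon}$ epochs, with $0<\epsilon\le1/2$, must have $m(b+\log_2n)\ge n^{\epsilon/C}$. It must send polynomially many vectors per signal or keep polynomially many bits of precision.

\subsection{Average-Consensus in a Single Epoch}

It is conjectured in \cite{TK} that any algorithm which is exact after one epoch must communicate and store order $nd$ scalars. Some limit on precision is needed, since many real numbers can be encoded in one. We therefore count bits.

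\begin{thrm}\label{th:flood}(Necessity of the Flooding Cost) Let $n\ge4$ and $s_i(0)\in\{0,\dots,2^b-1\}^d$. Consider a deterministic algorithm, linear or not, whose signals take at most $2^S$ values. If every node has the exact average at the end of the first epoch of every sequence, then $S\ge(n-3)db/4$.
\end{thrm}
\begin{IEEEproof}See Appendix \ref{app:flood}.\end{IEEEproof}

In \cite{TK} a signal is part of the sender's knowledge set, so the same bound applies to storage.

\section{Conclusion}\label{sec:conc}

With short finite-precision signals, linear averaging over unknown directed sequences is slower than flooding by a factor of about $\sqrt n$ in the worst case. Better weights, more memory and more control information cannot remove this factor.

Theorem \ref{th:lower} makes no claim about exact real arithmetic, weights that mix coordinates, or senders that know their out-degrees. It also does not cover non-linear processing of the data, such as coding over finite fields or the randomized minima of \cite{MS}. We have not determined the exact dependence on $m$ and $b$.

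\section{Appendix}\label{sec:app}

\emph{Overview of Proof} (Theorem \ref{th:lower}). Appendix \ref{app:circuit} builds a small random network of relays in which the gain from a marked sender to the output is usually exponentially small. A relay that cannot tell its two inputs apart must share its power between them. This dilutes the marked signal by a constant factor per level of a tree. A tree deep enough for our purpose would have too many nodes, so the unmarked inputs are reused. Reuse gives the algorithm a chance to cancel them, and Lemmas \ref{lem:pin}--\ref{lem:stage} show that it rarely succeeds. Appendix \ref{app:seq} divides the nodes into about $\sqrt n$ teams and passes each team's signal through such networks in every epoch. The supply of unused relays lasts for about $\sqrt n$ epochs.

\emph{Conventions.} Our sequence does not depend on the algorithm, so we may fix the random string. We may also let each header contain the sender's entire history. The sender can then compute $\|x\|$, transmit $x/\|x\|$ (or $0$ if $x=0$), and put $\|x\|$ in the header. Thus in Appendix \ref{app:circuit} and \ref{app:seq} we assume that
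\begin{equation}\label{eq:norm}
\text{every payload number $x$ has $\|x\|\le1$ and arrives as $x+\sigma w$.}
\end{equation}
All signals of a round leave at its start, and the $k$th signal to any node arrives at a fixed offset that depends only on $k$. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^m$ and for the operator norm, and $\succeq$ for the positive semi-definite order.

\subsection{An Attenuating Circuit}\label{app:circuit}

A \emph{circuit} is a pattern of signals among a set of \emph{senders} and \emph{relays}, which receive no other signals while it runs. The senders transmit in its first round. Each relay is either idle, or receives two signals in one round and transmits only in the next. If it receives the payloads $y'$ and $y''$, its payload in that next round is
\begin{equation}\label{eq:relay}
A'y'+A''y''+(\text{combinations of numbers it held before the circuit began}),
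\end{equation}
where the $m\times m$ matrices $A',A''$ are determined by its history. If a sender has exactly one path to a relay, the \emph{gain} is the product of these matrices along the path.

\begin{lem}\label{lem:circuit}(Attenuating Circuit) Let $D\ge b$ be an integer. There is a random circuit, with distribution depending only on $(m,b,D)$, that has $R\ge3$ senders, $R'$ relays and $O(D\log 2mD)$ rounds, where $R+R'\le(2mD)^{O(1)}$. It has an output relay and a uniformly distributed marked sender with exactly one path to the output. For every algorithm and every fixed communication sequence preceding the circuit, the gain $G$ of this path satisfies
$$\Pr\big(|G|>\sqrt{m+1}\;2^{b-D}\big)\le1/8 .$$
\end{lem}

The rest of this subsection proves Lemma \ref{lem:circuit}.

\emph{Parameters.} For a positive integer $h$ put
$$\delta=\frac1{100D},\qquad \Delta=4800h^2m^3D^2,\qquad z=D\Delta,\qquad\Lambda=4(z+1).$$
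Take the least $h$ such that
\begin{equation}\label{eq:h}
\Lambda^2m(2/3)^h\le\delta ,
\end{equation}
and let $L=2^h$. Since $\Lambda$ is polynomial in $h,m,D$, we have $h=O(\log2mD)$. For a positive integer $M$ put $R=200DM^2$, $B=100D(RL)^2$ and $R'=DB$. Take the least $M\ge L+z$ such that
\begin{equation}\label{eq:M}
2\Big[(R+B)^{2L}\big(3\sqrt m/\sigma\big)^m\Big]^z\exp\big(-2\delta^2M/L^2\big)\le\delta .
\end{equation}
The logarithm of the bracket grows only logarithmically in $M$, and $b\le D$. Hence $M$, $R$ and $R'$ are $(2mD)^{O(1)}$.

\emph{Construction.} There are $D$ stages of $h$ rounds, and each stage has its own $B$ relays. After $t$ stages there are $R_t=R-tM\ge R/2$ \emph{tracks}. A track consists of a sender and an \emph{end} node. The sender has exactly one path to this end and no path to the end of any other track. Initially each sender is its own end, with gain $I$.

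Fix the first $t<D$ stages. A \emph{tree} of height $0$ is a track. A tree of height $j+1$ is a triple $\theta=(r,\theta',\theta'')$, where $r$ is a relay of stage $t+1$ and $\theta',\theta''$ are trees of height $j$. A tree is \emph{proper} if no track or relay occurs in it twice. A proper tree is executed level by level, with each child signalling its parent and the left signal arriving first. A leaf acts through the end of its track. A \emph{marked tree} is a tree with one distinguished leaf position. Stage $t+1$ is drawn as follows.
\begin{enumerate}
\item Draw a \emph{pool} $p_1,\dots,p_M$ of independent uniform tracks.
\item Independently for each track $c$, draw a marked tree $\theta_c$ of height $h$. Its marked position is uniform and holds $c$. Its other leaves hold $p_j$ for a uniform sequence of $L-1$ distinct indices $j$. Its relays are independent and uniform.
\item Condition on the event that the $p_j$ are distinct and that all relays drawn are distinct. For each $c$ outside the pool, execute $\theta_c$ and make its root the new end of $c$. Discard the pool tracks.
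\end{enumerate}
The event in step 3 fails with probability at most
\begin{equation}\label{eq:coll}
\frac{M^2}{2R_t}+\frac{(RL)^2}{2B}\le\delta .
\end{equation}
Only pool tracks are shared between trees, so the defining property of tracks is preserved. After stage $D$, choose a uniform track. Its sender is the marked sender and its end is the output. By symmetry the marked sender is uniform.

\emph{Exposure.} Let $H_t$ be the span of the error variables of the signals in the first $t$ stages. To each tree $\theta$ we attach a column $X_\theta$ of $m$ elements of $H_t$ and an $m\times m$ matrix $K_\theta$. For a track, $X_\theta$ is the projection on $H_t$ of the payload of its end, and $K_\theta=\sigma^2I$. For $\theta=(r,\theta',\theta'')$, put
\begin{equation}\label{eq:rec}
X_\theta=A'X_{\theta'}+A''X_{\theta''},\qquad
K_\theta=A'K_{\theta'}A'^{\top}+A''K_{\theta''}A''^{\top}+\sigma^2I .
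\end{equation}
If $\theta$ is proper, $A'$ and $A''$ are the matrices in (\ref{eq:relay}) used by $r$ when $\theta$ is executed. They depend only on $\theta$, because the history of $r$ is unaffected by the mark and by the other trees. If $\theta$ is not proper, we set $A'=A''=0$.

When a proper tree of positive height is executed, the projection of its root payload on $H_{t+1}$ is $X_\theta+Y_\theta$. Here $Y_\theta$ involves only the error variables of the signals of $\theta$, and its Gram matrix is $K_\theta-\sigma^2I$.

For a subspace $Z\subseteq H_t$, define a quadratic form and its symmetric matrix by
$$Q_\theta(a;Z)=a^\top\Sigma_\theta(Z)a=\dist(a^\top X_\theta,Z)^2+a^\top K_\theta a,\qquad a\in\mathbb R^m .$$
This is the error power that remains in a received combination of the payload when everything in $Z$ can be cancelled. It does not increase when $Z$ is enlarged. By (\ref{eq:norm}), every tree satisfies
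\begin{equation}\label{eq:range}
\sigma^2I\preceq\Sigma_\theta(Z)\preceq(m+1)I .
\end{equation}
The gain $G$ of a marked tree is the gain of the track at the marked leaf, multiplied on the left by the matrices on the path to the root. The marked tree is \emph{$\gamma$-exposed to $Z$} if
$$Q_\theta(a;Z)<\gamma^2|G^\top a|^2\quad\text{for some }a\in\mathbb R^m .$$
Otherwise $\Sigma_\theta(Z)\succeq\gamma^2GG^\top$. The definition applies to tracks, as marked trees of height $0$. With $\gamma_t=2^t\sigma$ and $z_t=(D-t)\Delta$, we will maintain the following property.
\begin{itemize}
\item (P$_t$): for every subspace $Z\subseteq H_t$ with $\dim Z\le z_t$, at most $5\delta tR$ tracks are $\gamma_t$-exposed to $Z$.
\end{itemize}
Property (P$_0$) holds because $G=I$ and $\Sigma_\theta(Z)=\sigma^2I$.

Let $\Pi$ be the projection on the orthogonal complement of $Z$. Two trees $\theta,\theta'$ are \emph{$Z$-separated} if, for all $a,a'\in\mathbb R^m$,
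$$\big|\langle\Pi a^\top X_\theta,\ \Pi a'^{\top}X_{\theta'}\rangle\big|\le\tfrac14\sqrt{Q_\theta(a;Z)\,Q_{\theta'}(a';Z)} .$$

\begin{lem}\label{lem:pin}(Removal of Correlations) Every subspace $Z\subseteq H_t$ is contained in a subspace $Z'\subseteq H_t$ with $\dim Z'\le\dim Z+\Delta$ and the following property. For each $0\le j<h$, two independent uniform trees of height $j$ are $Z'$-separated with probability at least $1-\delta/h$.
\end{lem}
\begin{IEEEproof}
Let $\Phi(Z)=\sum_{j<h}\Ex\ln\det\Sigma_{\theta_j}(Z)$, where $\theta_j$ is a uniform tree of height $j$. By (\ref{eq:range}), $\Phi$ takes values in an interval of length $hm\ln((m+1)/\sigma^2)\le3hm^2D$.

Suppose the property fails for the current subspace $Z$ at height $j$. Then some $\theta'$ fails to be $Z$-separated from more than a fraction $\delta/h$ of the trees $\theta$ of that height. Enlarge $Z$ by the $m$ entries of $X_{\theta'}$.

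For each such $\theta$, take $a,a'$ that violate separation, and let $y=\Pi a'^\top X_{\theta'}$. Then $0<\|y\|^2\le Q_{\theta'}(a';Z)$. The enlargement lowers $Q_\theta(a;\cdot)$ by at least
$$\langle\Pi a^\top X_\theta,y\rangle^2/\|y\|^2>Q_\theta(a;Z)/16 .$$
All eigenvalues of the new $\Sigma_\theta$ relative to the old one are at most $1$, and one is at most $15/16$. So $\ln\det\Sigma_\theta$ falls by at least $1/16$. No other term of $\Phi$ increases, so $\Phi$ falls by at least $\delta/(16h)$. There can be at most $48h^2m^2D/\delta=\Delta/m$ enlargements.
\end{IEEEproof}

\begin{lem}\label{lem:dilute}(Dilution in a Tree) Assume (P$_t$), and let $Z\subseteq H_t$ have dimension at most $z_{t+1}$. A uniform marked tree of height $h$ is $\Lambda\gamma_t$-exposed to $Z$ with probability at most $5\delta tR/R_t+2\delta$.
\end{lem}
\begin{IEEEproof}
Take $Z'$ from Lemma \ref{lem:pin}, so that $\dim Z'\le z_t$. It suffices to bound the probability of exposure to $Z'$. Write $\Sigma_\theta=\Sigma_\theta(Z')$.

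Call a leaf of a tree \emph{good} if its track is not $\gamma_t$-exposed to $Z'$ and each of its ancestors has two $Z'$-separated subtrees. By (P$_t$) and Lemma \ref{lem:pin}, the marked leaf fails to be good with probability at most $5\delta tR/R_t+\delta$.

If the two subtrees of $\theta$ are $Z'$-separated, then (\ref{eq:rec}) and the inequality $2\sqrt{uv}\le u+v$ give
$$\Sigma_\theta\succeq\tfrac34\big(A'\Sigma_{\theta'}A'^\top+A''\Sigma_{\theta''}A''^\top\big).$$
If they are not, $\theta$ has no good leaf. By induction on the height, every tree of height $h$ satisfies
$$\Sigma_\theta\succeq(3/4)^h\gamma_t^2\sum_{\ell\text{ good}}G_\ell G_\ell^\top ,$$
where $G_\ell$ is the gain when leaf $\ell$ is marked. Multiplying by $\Sigma_\theta^{-1}$ and taking traces,
$$\sum_{\ell\text{ good}}\operatorname{tr}\big(G_\ell^\top\Sigma_\theta^{-1}G_\ell\big)\le m(4/3)^h\gamma_t^{-2}.$$
If marking $\ell$ gives a $\Lambda\gamma_t$-exposed tree, the term of $\ell$ exceeds $(\Lambda\gamma_t)^{-2}$. At most $\Lambda^2m(4/3)^h$ good leaves have this property. By (\ref{eq:h}) they form at most a fraction $\delta$ of the $2^h$ leaves.
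\end{IEEEproof}

Lemma \ref{lem:dilute} concerns a fixed subspace, whereas the subspace in (P$_{t+1}$) may depend on the trees drawn. We pass between the two through a finite family of test subspaces.

Put $\rho=\gamma_{t+1}=2\gamma_t$. Let $\mathcal N$ be a $(\rho/\sqrt m)$-net of the ball of radius $\rho/\sigma$ in $\mathbb R^m$, with at most $(3\sqrt m/\sigma)^m$ points. Let $\mathcal Z$ be the family of subspaces spanned by at most $z_{t+1}$ vectors $a^\top X_\theta$, where $a\in\mathcal N$ and $\theta$ is a tree of height $h$. This family is determined before stage $t+1$ is drawn. There are at most $(R+B)^{2L-1}$ such trees, so
\begin{equation}\label{eq:family}
\#\mathcal Z\le\Big[(R+B)^{2L}\big(3\sqrt m/\sigma\big)^m\Big]^z .
\end{equation}

\begin{lem}\label{lem:test}(Test Subspaces) Fix any outcome of stage $t+1$, and let $Z\subseteq H_{t+1}$ have dimension at most $z_{t+1}$. There is $Z^*\in\mathcal Z$ with the following property. For all but at most $z$ of the new tracks $c$ that are $\rho$-exposed to $Z$, the marked tree $\theta_c$ is $\Lambda\gamma_t$-exposed to $Z^*$.
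\end{lem}
\begin{IEEEproof}
The new track $c$ and the marked tree $\theta_c$ have the same gain $G_c$. For each exposed $c$, choose $a_c$ such that
\begin{equation}\label{eq:wit}
|G_c^\top a_c|=1,\qquad\dist(u_c,Z)^2+\sigma^2|a_c|^2<\rho^2,\qquad\text{where }u_c=a_c^\top(X_{\theta_c}+Y_{\theta_c}).
\end{equation}
Let $y_c$ be the projection of $u_c$ on $Z$. Among the $y_c$, choose a basis $\{y_e:e\in F\}$ of their span that has maximum volume. Then $\#F\le z_{t+1}\le z$. By Cramer's rule, each $y_c$ equals $\sum_{e\in F}\lambda_ey_e$ with all $|\lambda_e|\le1$. Hence
\begin{equation}\label{eq:span}
\Big\|u_c-\sum_{e\in F}\lambda_eu_e\Big\|\le(z+1)\rho .
\end{equation}
By (\ref{eq:wit}), each $a_e$ is within $\rho/\sqrt m$ of some $a_e^*\in\mathcal N$, and then $\|(a_e-a_e^*)^\top X_{\theta_e}\|\le\rho$ by (\ref{eq:norm}). Let $Z^*$ be the span of the vectors $a_e^{*\top}X_{\theta_e}$, $e\in F$.

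Take an exposed $c\notin F$. Different trees use different signals, so the $Y_{\theta_e}$ with $e\in F$ are orthogonal to $H_t$ and to $Y_{\theta_c}$. Deleting them from (\ref{eq:span}) cannot increase the norm. Replacing each $a_e$ by $a_e^*$ then gives
$$\Big\|a_c^\top X_{\theta_c}-\sum_{e\in F}\lambda_ea_e^{*\top}X_{\theta_e}+a_c^\top Y_{\theta_c}\Big\|\le(2z+1)\rho .$$
Since $Y_{\theta_c}$ is orthogonal to $H_t$,
$$Q_{\theta_c}(a_c;Z^*)\le(2z+1)^2\rho^2+\sigma^2|a_c|^2<(2z+2)^2\rho^2=(\Lambda\gamma_t)^2|G_c^\top a_c|^2 .$$
\end{IEEEproof}

\begin{lem}\label{lem:stage}(One Stage) If (P$_t$) holds, then (P$_{t+1}$) holds with probability at least $1-2\delta$.
\end{lem}
\begin{IEEEproof}
We use McDiarmid's inequality \cite{McD}. If a function of independent variables changes by at most $\kappa_j$ when variable $j$ changes, it exceeds its mean by $\delta$ with probability at most $\exp(-2\delta^2/\sum_j\kappa_j^2)$.

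Consider the draws in steps 1 and 2, before conditioning. Fix $Z^*\in\mathcal Z$, and let $\psi$ be the fraction of the $R_t$ trees $\theta_c$ that are $\Lambda\gamma_t$-exposed to $Z^*$. For a uniform track $c$, the tree $\theta_c$ is a uniform marked tree. So $\Ex\psi\le5\delta tR/R_t+2\delta$ by Lemma \ref{lem:dilute}.

A given pool index is used by a given tree with probability less than $L/M$. Changing one $p_j$ therefore changes $\Ex[\psi\mid p_1,\dots,p_M]$ by at most $L/M$. Given the pool, the trees are independent, and each changes $\psi$ by at most $1/R_t$. Applying the inequality twice, with $R_t\ge M$,
$$\Pr\big(\psi>5\delta tR/R_t+4\delta\big)\le2\exp(-2\delta^2M/L^2).$$
By (\ref{eq:M}) and (\ref{eq:family}), the probability that this happens for some $Z^*\in\mathcal Z$ is at most $\delta$. By (\ref{eq:coll}), it is at most $\delta/(1-\delta)\le2\delta$ after conditioning.

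Outside this event, Lemma \ref{lem:test} shows that every $Z$ of dimension at most $z_{t+1}$ has at most $5\delta tR+4\delta R+z$ new tracks $\gamma_{t+1}$-exposed to it. Since $z\le M\le\delta R$, this gives (P$_{t+1}$).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:circuit}]
By Lemma \ref{lem:stage}, (P$_D$) fails with probability at most $2\delta D=0.02$. If it holds, at most $R/20$ of the $R_D\ge R/2$ tracks are $\gamma_D$-exposed to $\{0\}$. So the chosen track is exposed with probability at most $0.12<1/8$. If it is not exposed, (\ref{eq:range}) gives $\gamma_D^2GG^\top\preceq(m+1)I$, where $\gamma_D=2^{D-b}$.
\end{IEEEproof}

\subsection{The Communication Sequence}\label{app:seq}

Apply Lemma \ref{lem:circuit} with $D=2b+\lceil\log_2(20mn)\rceil$. Call a circuit \emph{successful} if its gain satisfies
$$|G|\le\tau:=\frac{\sigma}{10n\sqrt m}.$$
Since $\sqrt{m+1}\,2^{b-D}\le\tau$, the failure probability is at most $1/8$. Put
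$$P=\lceil\log_2n\rceil+1,\qquad N=\lceil100\,TPR\ln R\rceil,\qquad g=\lfloor0.98n/N\rfloor .$$
If $C$ is large enough, (\ref{eq:T}) implies
\begin{equation}\label{eq:supply}
NTP(R+R')\le n/100 .
\end{equation}
In particular $100\le N\le n/100$ and $gN\ge0.97n$. Form $N$ disjoint \emph{teams} of $g$ nodes, each with a leader. One further node is the \emph{sink}, and the rest are \emph{unused}. Every epoch proceeds as follows, with fresh randomness.

\begin{framed}
\begin{center}One Epoch\end{center}
\emph{Opening:} Every unused node signals the sink, and every team member signals its leader. All teams become \emph{active}, and each leader becomes the \emph{carrier} of its team.

\emph{Phase $k=0,1,\dots$:} Let $\ell=2^k$. If fewer than $R\ell$ teams are active, they all \emph{retire}, their carriers signal the sink, and the phases end. Otherwise, $R\ell-1$ uniformly chosen active teams retire, and their carriers signal the sink. Each team $c$ that remains active does the following, in parallel.
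\begin{enumerate}
\item It is given a block of $R+R'$ unused nodes, which join it permanently. The blocks are fixed in advance and are matched to these teams uniformly at random.
\item The teams retiring in this phase, together with $c$, are arranged in a uniformly random $R\times\ell$ array. For $j\le R$, the $j$th node of the block receives signals from the carriers in row $j$, in order.
\item With these $R$ nodes as senders, the block runs the circuit of Lemma \ref{lem:circuit}, conditioned on the marked sender being the one for the row of $c$. The output becomes the carrier of $c$.
\end{enumerate}

\emph{Closing:} The sink signals every node.
\end{framed}

All carriers transmit in the first round of a phase. Every node has a path to the sink before the closing round, so this is an epoch. There are at most $P$ phases, so (\ref{eq:supply}) provides enough unused nodes. The number of rounds is $O(PD\log2mD)=O((b+\log n)\log^2n)$, since $m,b\le n$ by (\ref{eq:T}).

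Within an epoch, a team is \emph{shielded} once one of its circuits in that epoch has been successful. A team is \emph{lost} if it retires unshielded in some epoch. These notions are used only in the analysis.

\begin{lem}\label{lem:lost}(Few Teams Are Lost) The expected number of lost teams is at most $N/100$.
\end{lem}
\begin{IEEEproof}
Fix an epoch. Let $\phi_k$ be the fraction of active teams that are unshielded at the start of phase $k$. The number of active teams is not random. We claim that
\begin{equation}\label{eq:phi}
\Ex\phi_k\le2^{-k}\ln R .
\end{equation}
This holds for $k=0$ because $R\ge3$.

Suppose phase $k$ is not the last, and condition on everything before it. Choose $c$ uniformly among the teams that remain active. Its array is a uniform arrangement of $R\ell$ distinct active teams. The position of $c$ is uniform, and is independent of the array and of the block.

The array and the block determine the histories and the numbers held in the block when the circuit begins. Given them, the row of $c$ is uniform, so the circuit and its marked sender have the unconditioned distribution of Lemma \ref{lem:circuit}. The column of $c$ is uniform and independent of both. Let $U_j$ be the number of unshielded teams in row $j$. Given the array and the block, the probability that $c$ was unshielded and its circuit fails is then at most $\max_jU_j/(8\ell)$.

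The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement \cite[Theorem 4]{Hoe}. Thus $\Ex e^{U_j}\le(1+(e-1)\phi_k)^\ell\le e^{2\ell\phi_k}$. By Jensen's inequality, $\Ex\max_jU_j\le\ln R+2\ell\phi_k$. Removing the conditioning,
$$\Ex\phi_{k+1}\le\frac{\ln R}{8\ell}+\frac{\Ex\phi_k}4\le\frac38\,2^{-k}\ln R ,$$
which proves (\ref{eq:phi}).

In phase $k$ fewer than $R2^k$ teams retire, and they are either a uniform subset of the active teams or all of them. By (\ref{eq:phi}), the expected number that retire unshielded is at most $R\ln R$. Summing over phases and epochs gives $TPR\ln R\le N/100$.
\end{IEEEproof}

\begin{lem}\label{lem:hidden}(Hidden Direction) For each team $c$ that is not lost there is a linear form $f_c$ with the following properties.
\begin{itemize}
\item[(a)] It is the sum of the initial values of the $g$ original members of $c$, plus a combination of error variables of signals sent by carriers of $c$.
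\item[(b)] $\|f_c\|^2\le e^{0.01}g$.
\item[(c)] It is orthogonal to every number held by a node while that node is outside $c$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
Start with $f$ equal to the sum of the $g$ initial values, and extend $f$ in time order while maintaining (c). The only signals that leave team $c$ are sent by its carrier when the team retires.

In a given epoch, consider the first successful circuit of $c$. Let $x$ be the payload of its marked sender and $x'$ the payload of its output. By (\ref{eq:relay}), the entries of $x'-Gx$ are combinations of
\begin{itemize}
\item numbers that nodes of the block held before they joined $c$,
\item numbers received from carriers of other teams,
\item error variables of signals inside the circuit.
\end{itemize}
All of these are orthogonal to $f$. Taking inner products entry by entry,
$$|\langle f,x'\rangle|=|G\langle f,x\rangle|\le\tau\sqrt m\,\|f\| .$$
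Let $\alpha=-\langle f,x'\rangle/\sigma$, so that $|\alpha|\le\|f\|/(10n)$. As carrier, the output sends at most $n$ signals. For each of them add $\alpha^\top w$ to $f$, where $w$ is the column of its error variables. Each received payload $x'+\sigma w$ is now orthogonal to $f$. Inner products with earlier numbers are unchanged, because those numbers do not involve $w$.

Any later block of $c$ in this epoch holds and receives only numbers orthogonal to $f$. Hence everything received from $c$ when it retires is orthogonal to $f$, and (c) is maintained. There are at most $nT\le n^2$ additions, and each multiplies $\|f\|^2$ by at most $1+1/(100n^2)$. This proves (b).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:lower}]
Let $N'$ be the number of lost teams, and fix a node $i$. Let $q\ge N-N'-1$ be the number of teams that are not lost and never contain $i$. Let $f$ be the sum of their forms $f_c$. These forms involve disjoint sets of variables, so Lemma \ref{lem:hidden} gives
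$$\langle f,\hat s_i\rangle=0,\qquad\langle f,\bar s(0)\rangle=qg/n,\qquad\|f\|^2\le e^{0.01}qg .$$
By the Cauchy--Schwarz inequality, $\mathcal E_i\ge e^{-0.01}qg/n$. This holds for every $i$. By Lemma \ref{lem:lost} and $N\ge100$,
$$\Ex\big[\min_i\mathcal E_i\big]\ge e^{-0.01}\cdot0.98\,gN/n\ge e^{-0.01}\cdot0.98\cdot0.97>0.9 .$$
\end{IEEEproof}

\begin{rem}(Worst-Case Form) Assign to each variable its coefficient in $f$. The initial values then lie in $\{0,1\}$, and all error variables lie in $[-1,1]$. For a deterministic algorithm, some outcome of the sequence has $N'\le N/100$. On that sequence, for each node $i$, the assignment makes the true average at least $0.9$ while $\hat s_i=0$.
\end{rem}

\subsection{Convergence of the TM Algorithm}\label{app:tm}

\begin{IEEEproof}[Proof of Theorem \ref{th:upper}]
A growth step takes at most three epochs. The first spreads the instruction. There are at least two groups, so every territory is a proper subset of $\mathcal V$, and in the second epoch some signal leaves it. The third brings a report for every group to node $1$.

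Suppose there are $k$ groups, and run $\lceil2n/k\rceil\le3n/k$ further growth steps, unless growth ends sooner. A group that takes part in no merger gains one node per step, so its territory has more than $2n/k$ nodes. Territories are disjoint, so there are fewer than $k/2$ such groups. Every other group now contains at least two of the $k$ groups, so fewer than $3k/4$ remain. Summing a geometric series over values $k>\sqrt{nm}$ gives at most $12\sqrt{n/m}$ growth steps.

Collection uses at most $\lceil\sqrt{n/m}\rceil$ instructions of two epochs each, and the broadcast takes one epoch. The total is at most $41\sqrt{n/m}$ epochs.

At most $2n$ sums are ever formed, counting the initial values and the total. Each copy of a sum has passed through fewer than $n$ signals since that sum was formed. A copy therefore equals the true sum plus at most $2n^2$ terms $\sigma\|x\|w$ with distinct error variables. Since $\sigma\le1/(2n)$, induction in time gives $\|x\|^2\le n+2n^2\sigma^2\cdot2n\le2n$ for every copy $x$. The squared error of any copy of the total is thus at most $4n^3\sigma^2$. Dividing the total by $n$ and using (\ref{eq:err}) gives $\mathcal E_i\le4n^2\sigma^2$.
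\end{IEEEproof}

\subsection{Necessity of the Flooding Cost}\label{app:flood}

\begin{IEEEproof}[Proof of Theorem \ref{th:flood}]
Give the zero vector to two hubs and a sink. Give independent uniform vectors $V_c$ to the other $\nu=n-3$ nodes. Let $I$ and $J$ be sets that together cover these $\nu$ nodes. On a fixed timetable, the nodes of $I$ signal the first hub and those of $J$ signal the second. The hubs then send signals $W_I$ and $W'_J$ to the sink, and the sink signals all nodes. This is an epoch, so $W_I$ and $W'_J$ determine $\sum_cV_c$.

The signal $W_I$ depends only on $I$ and the vectors in $I$. Taking $J$ to be the complement of $I$, with zero vectors on it, shows that $W_I$ determines $\sum_{c\in I}V_c$. Likewise $W'_J$ determines $\sum_{c\in J}V_c$. So if $I\cap J=\{c\}$, the two signals determine $V_c$. They are also independent given $V_c$. Writing $\mathsf I$ for mutual information in bits,
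\begin{equation}\label{eq:info}
db=\mathsf I(V_c;W_I,W'_J)\le\mathsf I(V_c;W_I)+\mathsf I(V_c;W'_J).
\end{equation}
The $V_c$ are independent, so $\sum_{c\in I}\mathsf I(V_c;W_I)\le S$ for each $I$, and similarly for each $J$. Summing (\ref{eq:info}) over the $\nu2^{\nu-1}$ covers whose intersection is a single node gives $\nu2^{\nu-1}db\le2\cdot2^\nu S$. Hence $S\ge\nu db/4$.
\end{IEEEproof}

\end{document}
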